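# The Price of Causality in Private Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In over-the-air federated learning (OTA-FL), a client that transmits now spends privacy budget that may be worth more later, when different clients have usable channels. We determine the worst-case cost of not knowing those later channels. Suppose a scheduler that sees the whole fading trajectory can aggregate the updates with error $\nu$. We give an online receive-scaling rule with error $O(\nu^{2/3})$ under the same power and privacy constraints. We also prove that no causal protocol improves this order, whatever coding, interaction, or artificial noise it uses. If the trajectory offers $R$ such opportunities, the optimal exponent is $2R/(2R+1)$. On the hard trajectories, removing either privacy or causality restores error $\nu$, so the conflict is a true trilemma. The loss can be amortized in long training runs. A queue-based version of the rule converges on smooth nonconvex objectives under arbitrary fading, using channel noise alone for privacy.

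## 1. Introduction

Federated learning trains a model on data that remain with their owners (McMahan et al., 2017). Over a wireless uplink, simultaneous analog transmissions add up at the receiver, so the channel itself computes the aggregate (Zhu et al., 2019; Amiri & Gündüz, 2020). The receiver noise can also supply differential privacy (Liu & Simeone, 2020).

Anonymous (n.d.) observed that one receive scaling governs noise, privacy loss, and the set of clients able to participate. Their method, CARES, certifies a range of scalings under Rayleigh fading and adapts within it using a bandit. They point out that failure of their certificate proves no impossibility. Their adaptive regret bound concerns a surrogate reward. This leaves a basic question: *when future channels are unknown, how much accuracy must be lost to keep the clients both private and represented?*

We answer it by comparison with a clairvoyant scheduler. The loss is polynomial, and we find its exponent.

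Earlier work on adaptive scaling studies particular transceivers. Liu & Simeone (2020) optimize power offline and use channel predictions online. AdaScale (Kalarde et al., 2025) has a dynamic-regret guarantee when every client inverts its channel in every round. Xiang et al. (2026) analyze convergence in heterogeneous mobile networks. In simulations with average power constraints, Ma et al. (2026) find that future channel knowledge helps only marginally. We know of no earlier lower bound on the cost of causality that covers all private OTA protocols.

The closest mathematical precedent is semi-streaming set cover (Emek & Rosén, 2016; Chakrabarti & Wirth, 2016). We borrow two ideas from Chakrabarti and Wirth: geometrically decreasing thresholds, and nested sets followed by their complements. Our exponents mirror their pass–approximation tradeoffs. For on/off channels with identical clients, our aggregation rule is essentially their progressive greedy algorithm. Their lower bounds rest on limited memory and do not apply here, since our server stores everything it hears. For training we combine max-weight scheduling (Tassiulas & Ephremides, 1992), error feedback (Seide et al., 2014), and recursive momentum (Cutkosky & Orabona, 2019; Tran & Cutkosky, 2022).

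Our contributions are:

- A causal scaling rule for arbitrary gains, weights, and privacy budgets, with error exponent $2R/(2R+1)$.
- A matching converse for all causal protocols. This is the main result.
- A second tight exponent, $(2R+1)/(2R+2)$, for weakly correlated updates at fixed privacy levels.
- A private nonconvex convergence guarantee that needs no fading model.

## 2. System Model and Causal Characterization

There are $K$ clients with weights $p_k>0$ summing to one. A *trajectory* $h=(h_k^t)$ is an arbitrary array of nonnegative gains. In round $t=1,\dots,T$, the server receives

$$\mathbf y^t=\sum_k h_k^t\mathbf x_k^t+\mathbf z^t,\qquad \mathbf z^t\sim\mathcal N(0,\sigma^2I_d),\qquad \|\mathbf x_k^t\|^2\le P,$$

where the noise is independent across rounds.

In a *causal protocol*, $\mathbf x_k^t$ is any measurable function of client $k$'s data, the past outputs $\mathbf y^{<t}$, all gains $h^{\le t}$, a public seed $U$, and a private seed. The seeds are independent. The server's output is a function of $(\mathbf y,h,U)$. A *clairvoyant* protocol may use all of $h$ in every round. A *fresh-coin* protocol redraws its private randomness each round and never reuses it. This subclass still allows artificial noise, subsampling, and deterministic local state.

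Every protocol must satisfy client-level zero-concentrated differential privacy (zCDP; Bun & Steinke, 2016). That is, for every $h$ and $U$, changing client $k$'s data changes the law of $\mathbf y$ by at most $\alpha\rho_k$ in Rényi divergence of each order $\alpha>1$, where $\rho_k>0$.

In *aggregation*, client $k$ holds $\mathbf g_k$ with $\|\mathbf g_k\|\le1$, and the server estimates $\bar{\mathbf g}=\sum_kp_k\mathbf g_k$. The *error* on a trajectory is

$$\sup_{\mathbf g}\big(\mathbb E\|\hat{\mathbf g}-\bar{\mathbf g}\|^2\big)^{1/2}.$$

This is also the root-mean-square gradient norm of the output for the losses $F_k(\mathbf w)=\frac12\|\mathbf w-\mathbf g_k\|^2$.

### 2.1. Feasible Windows

Put

$$a_k^t=h_k^t\sqrt{P/(\sigma^2d)},\qquad r_k=\rho_k/(2d).$$

A linear schedule chooses $b_k^t,c_t\ge0$ and sets

$$h_k^t\mathbf x_k^t=\sigma\sqrt d\,b_k^t\mathbf g_k,\qquad \hat{\mathbf g}=\sum_t\frac{c_t\mathbf y^t}{\sigma\sqrt d}.\tag{1}$$

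Thus $c_t$ is a normalized inverse of the receive scaling $\eta_t$. Client $k$ receives weight $\langle c,b_k\rangle$, and the output noise has second moment $\|c\|^2$. The power and privacy constraints hold when $b_k$ belongs to

$$\mathcal B_k=\{b\ge0:\ b^t\le a_k^t\text{ for all }t,\ \ \|b\|^2\le r_k\}.$$

A *window* is an interval of rounds. It is *$(\kappa,\tau)$-feasible* if some $c\ge0$ and $b_k\in\mathcal B_k$, supported on that window, satisfy

$$\|c\|\le\kappa,\qquad \langle c,b_k\rangle\le p_k,\qquad \sum_k\big(p_k-\langle c,b_k\rangle\big)\le\tau .$$

Here $\kappa$ bounds the noise and $\tau$ bounds the dropped weight.

A trajectory is *$(R,\nu)$-good* if it contains $R$ disjoint $(\nu,\nu)$-feasible windows. On such a trajectory a clairvoyant scheduler has error at most $\sqrt2\,\nu$. Our algorithms know neither the positions nor the lengths of the windows.

### 2.2. Causal Characterization

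**Theorem 2.1 (Price of causality).** *Let $R\ge1$ and $0<\nu\le1$.*

**Achievability.** *For all system parameters, Algorithm 1 with $\gamma=\nu^{2/(2R+1)}$ is a causal protocol whose error on every $(R,\nu)$-good trajectory is at most*

$$10\sqrt R\;\nu^{2R/(2R+1)}.$$

**Converse.** *Fix $d$. Let $K$ be sufficiently large in terms of $d,R,\nu$, and set $p_k=1/K$ and $\rho_k=4d/(\nu K)^2$. There is a horizon $T=O(R^2\nu^{-4/(2R+1)})$ for which every causal protocol has error at least*

$$\tfrac1{20}\,\nu^{2R/(2R+1)}$$

*on some $(R,\nu)$-good trajectory.*

This converse uses small budgets and updates that are aligned with the channel. A polynomial loss remains without either feature. Call random updates *$\nu$-weakly correlated* if their law does not depend on $h$, and the clients split into clusters of weight at most $\nu$ with $\mathbb E\langle\mathbf g_k,\mathbf g_l\rangle=0$ across clusters. For such updates the squared error is averaged over their law.

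**Theorem 2.2 (Weakly correlated updates).**

**Achievability.** *For $\nu$-weakly correlated updates, Algorithm 1 with $\gamma=\nu^{1/(R+1)}$ has error at most $3\sqrt{R+1}\,\nu^{(2R+1)/(2R+2)}$ on every $(R,\nu)$-good trajectory.*

**Converse.** *Fix any $d$, $R$, common budget $\rho\le1$, and prime $q$. Put $\nu=4q^{-(R+1)}$. There are a system with $T=O(1/\nu)$ and a law of $\nu$-weakly correlated updates for which every causal fresh-coin protocol has error at least $\frac1{42}\nu^{(2R+1)/(2R+2)}$ on some $(R,\nu)$-good trajectory.*

Defining the benchmark through linear schedules loses little.

**Proposition 2.3 (Benchmark).** *Suppose all $\rho_k\le1$. If a clairvoyant fresh-coin protocol has error $\epsilon$ on $h$, then $h$ is $(1,10\epsilon)$-good.*

Under these hypotheses, a failure of Algorithm 1 to finish with $R=1$ is a proof of impossibility: no clairvoyant fresh-coin protocol could have reached error $\nu/10$.

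### 2.3. Convergence

Let $F=\sum_kp_kF_k$, where each $F_k$ is $L$-smooth, $\|\nabla F_k\|\le G$, and $F(\mathbf w^0)-\inf F\le\Delta$. Clients compute exact local gradients.

**Theorem 2.4 (Causal private training).** *Suppose the trajectory contains $N$ disjoint windows, each $(\kappa,\tau)$-feasible with budgets $\rho_k/N$, where $\kappa>0$. The training protocol of Section 3 returns $\hat{\mathbf w}$ with*

$$\big(\mathbb E\|\nabla F(\hat{\mathbf w})\|^2\big)^{1/2}\le C\left[\sqrt{\frac{L\Delta}N}+\Big(\frac{L\Delta G\kappa^2}N\Big)^{1/3}+G\Big(\tau+\frac\kappa{\sqrt N}+\frac1N\Big)\right],$$

*where $C$ is universal. The protocol is causal and meets the power and privacy constraints on every trajectory.*

For comparison, consider any fixed scaling $\eta$ that the privacy budgets allow for $T$ rounds. Let $\bar S$ be the time-averaged weight of the clients with $h_k^t<\eta p_kG/\sqrt P$. Under Rayleigh fading, its mean is the dropped-weight envelope of CARES. At least half the rounds are $(\sigma\sqrt d/(\eta G),2\bar S)$-feasible, so we may take $N=\lceil T/2\rceil$. In squared gradient norm, our participation floor is quadratic in the dropped weight, whereas the CARES floor is linear. Our noise term is $O(T^{-2/3})$, against $O(T^{-1/2})$.

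If clients have equal weights and budgets, and $O(1)$ sufficiently strong rounds cover them in each window, then $\kappa^2=O(Nd/(K^2\rho))$. For large $N$ we recover the rate $(\sqrt{d/\rho}/K)^{2/3}$ that Arora et al. (2023) obtain with a trusted curator.

## 3. Algorithm

**Scaling rule.** Each client has a public remaining fraction $n_k$, initially $1$. It is *unfinished* while $n_k>0$. The rule takes client values $\lambda_k\ge0$ and a noise price $V>0$. After observing $h^t$, it computes

$$\phi_k^t(c)=\min\Big\{\frac{ca_k^t}{p_k},\frac{r_kc^2}{p_k^2}\Big\},\qquad c_t=\max\Big\{c\ge0:\ \sum_k\lambda_k\min\{\phi_k^t(c),n_k\}\ge Vc^2\Big\}.\tag{2}$$

Client $k$ delivers the fraction $f_k^t=\min\{\phi_k^t(c_t),n_k\}$. It does so by using $b_k^t=p_kf_k^t/c_t$ in (1), with $b_k^t=0$ if $c_t=0$. Then $n_k$ decreases by $f_k^t$. In words, the server accepts the most noise that the newly delivered value pays for.

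**Algorithm 1** Causal aggregation

> **Require:** $R$, $\nu$, and $\gamma\in(0,1]$ with $\gamma^R\ge\nu$
> Set $n_k\leftarrow1$ and $\lambda_k\leftarrow p_k$
> **for** $i=1,\dots,R$ **do**
> &emsp;Set $V\leftarrow\gamma^i/\nu^2$
> &emsp;Apply (2) in successive rounds until the unfinished clients have weight at most $9\gamma^i$
> **end for**
> **return** $\hat{\mathbf g}$ from (1), reporting infeasibility if the horizon ended first

**Adaptive training.** Fix an integer $M$, specified in Appendix E, and put $\beta=1/M$ and $A=2\beta G$. Start with $\mathbf u_k^0=\mathbf H^0=0$, queues $Q_k^1=1$, and $\mathbf w^1=\mathbf w^0$. Step $j=1,\dots,N$ proceeds as follows.

1. Client $k$ forms its debt and an instalment:
$$\mathbf e_k^j=\min\{1,j\beta\}\nabla F_k(\mathbf w^j)-(1-\beta)\mathbf u_k^{j-1},\qquad \mathbf m_k^j=\frac{\min\{Q_k^j,2\}}{Q_k^j}\,\mathbf e_k^j.$$
2. Put $\lambda_k=p_kQ_k^j$, $B_j=\sum_k\lambda_k$, and $V=B_j/(24\kappa^2)$. Reset $n_k=1$. Apply (2) to the inputs $\mathbf m_k^j/(2A)$ with budgets $\rho_k/N$, until the unfinished clients have total value at most $B_j/4+3\tau/\beta$. Let $\hat{\mathbf g}^j$ be the output (1) of these rounds, and let $\omega_k^j=1-n_k$.
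3. Update
$$\mathbf u_k^j=(1-\beta)\mathbf u_k^{j-1}+\omega_k^j\mathbf m_k^j,\qquad \mathbf H^j=(1-\beta)\mathbf H^{j-1}+2A\hat{\mathbf g}^j,$$
$$Q_k^{j+1}=(1-\beta)\big(Q_k^j-\omega_k^j\min\{Q_k^j,2\}\big)+1.$$
4. If $j\ge M$ and $\mathbf H^j\ne0$, set $\mathbf w^{j+1}=\mathbf w^j-(\beta G/L)\mathbf H^j/\|\mathbf H^j\|$. Otherwise keep $\mathbf w^{j+1}=\mathbf w^j$.

Give each $j\in\{M,\dots,N\}$ the score $\|\mathbf H^j\|+AB_j$. Return $\mathbf w^j$ for a uniformly random $j$ whose score is at most twice the average. If the horizon ends early, return $\mathbf w^0$.

In both algorithms the schedule does not depend on the data. Disclosing who was scheduled therefore costs no privacy.

## 4. Hard Trajectories

### 4.1. Construction

Take $p_k=1/K$ and $\rho_k=\rho$. In each round, clients in an *active set* have a gain satisfying $(h_k^t)^2P/\sigma^2=\rho/2$, that is, $a_k^t=\sqrt{r_k}$. All other clients have gain zero. If two active sets in a window partition the clients, taking $b_k^t=a_k^t$ in those two rounds shows that

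$$\text{the window is }\big(2\sqrt{d/\rho}/K,\ 0\big)\text{-feasible}.\tag{3}$$

For Theorem 2.1, set

$$\rho=\frac{4d}{(\nu K)^2},\qquad \delta=\Big(\frac{\nu^2}{200}\Big)^{1/(2R+1)},\qquad D=\lceil R/\delta^2\rceil .$$

A *$\delta$-subsample* keeps each element independently with probability $\delta$. Start with $S_0=[K]$. Window $i=1,\dots,R$ has $D+1$ rounds:

- Draw $J_i$ uniformly from $[D]$. The first $J_i$ active sets are independent $\delta$-subsamples of $S_{i-1}$.
- Call the last of these sets $S_i$, and call its round *special*. The earlier rounds are *decoys*.
- The next active set is $[K]\setminus S_i$. Any remaining rounds are empty.

By (3), every such trajectory is $(R,\nu)$-good.

### 4.2. The Trilemma

With foresight, clients transmit only in one special round and the round after it. The error is $\nu$.

Without privacy, active clients always transmit at full power, and the server selects those two rounds afterwards. This protocol is causal, and its error is again $\nu$.

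A protocol that is both private and causal recognizes a special round only after it has passed. Members of $S_R$ must therefore spread their budgets over many rounds, and in most of these rounds few of them are active together. Appendix C shows that their contribution, of weight about $\delta^R$, cannot be recovered.

## 5. Conclusion

Unknown future participation turns a clairvoyant error $\nu$ into a causal error of order $\nu^{2/3}$, and no choice of code avoids this. A one-dimensional scaling rule attains the limit. Further opportunities raise the exponent towards one, and over a long training run queues let clients make up missed contributions. It remains to determine the exponent when clients share secret keys.

## References

Amiri, M. M. and Gündüz, D. Federated learning over wireless fading channels. *IEEE Trans. Wireless Commun.*, 2020.

Anonymous. Certified characterization of privacy, participation, and convergence in over-the-air federated learning. Manuscript submitted to ICML, n.d.

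Arora, R., Bassily, R., González, T., Guzmán, C., Menart, M., and Ullah, E. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.

Bun, M. and Steinke, T. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

Bun, M., Ullman, J., and Vadhan, S. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

Cai, T. T., Wang, Y., and Zhang, L. Score attack: A lower bound technique for optimal differentially private learning. Preprint, 2023.

Chakrabarti, A. and Wirth, A. Incidence geometries and the pass complexity of semi-streaming set cover. *SODA*, 2016.

Cutkosky, A. and Orabona, F. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.

Emek, Y. and Rosén, A. Semi-streaming set cover. *ACM Trans. Algorithms*, 2016.

Kalarde, F. M., Liang, B., Dong, M., Ahmed, Y. A. E., and Cheng, H. T. Privacy enhancement in over-the-air federated learning via adaptive receive scaling. arXiv:2510.03860, 2025.

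Liu, D. and Simeone, O. Privacy for free: Wireless federated learning via uncoded transmission with adaptive power control. *IEEE J. Sel. Areas Commun.*, 2020.

Ma, X., Zehtabi, S., Zou, Y., Kim, T., and Brinton, C. G. Transmit coefficients and receive combining vector design for OTA-FL with imperfect CSI. arXiv:2607.16983, 2026.

McMahan, B., Moore, E., Ramage, D., Hampson, S., and Agüera y Arcas, B. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

Seide, F., Fu, H., Droppo, J., Li, G., and Yu, D. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. *Interspeech*, 2014.

Tassiulas, L. and Ephremides, A. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Trans. Autom. Control*, 1992.

Tran, H. and Cutkosky, A. Momentum aggregation for private non-convex ERM. *NeurIPS*, 2022.

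Xiang, M., Michelusi, N., Eldar, Y. C., and Su, L. Over-the-air federated learning in heterogeneous mobile wireless networks. arXiv:2609.32832, 2026.

Zhu, G., Wang, Y., and Huang, K. Broadband analog aggregation for low-latency federated edge learning. *IEEE Trans. Wireless Commun.*, 2019.

## A. Standard Tools

Logarithms are natural. We use Pinsker's inequality, the minimax theorem, and the following facts.

1. Gaussians with covariance $I$ whose means are at distance $x$ have KL divergence $x^2/2$ and $\chi^2$ divergence $e^{x^2}-1$. For adaptive sequences, expected conditional KL divergences add.
2. Adaptively composed Gaussian mechanisms with noise $\mathcal N(0,I)$ and fixed sensitivities $x_t$ are $(\sum_tx_t^2/2)$-zCDP (Bun & Steinke, 2016).
3. Under $\rho$-zCDP, the likelihood ratio of neighboring transcripts has variance at most $e^{2\rho}-1$. This is the case $\alpha=2$ of the definition.
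4. For any fixed law $\mathsf Q$, we have $I(X;Y)\le\mathbb E\,\mathrm{KL}(\mathsf P_{Y|X}\|\mathsf Q)$. For independent $X_1,\dots,X_K$, we have $I(X;Y)\le\sum_kI(X_k;Y\mid X_{-k})$.

## B. Participation under the Scaling Rule

**Lemma B.1.** *Rule (2) keeps $b_k\in\mathcal B_k$, even if $V$ changes between rounds. Over any stretch of rounds with fixed $\lambda$ and $V$:*

*(i) $V\sum_tc_t^2$ is at most the value of the clients unfinished at the start of the stretch.*

*(ii) If the stretch contains a $(\kappa,\tau)$-feasible window, the set $S$ of clients unfinished after that window satisfies*

$$\sum_{k\in S}\lambda_k\le6V\kappa^2+3\tau\max_k\frac{\lambda_k}{p_k}.$$

*Proof.* The definition of $\phi_k^t$ gives $b_k^t\le a_k^t$ and $b_k^t\le r_kc_t/p_k$. Hence $(b_k^t)^2\le r_kf_k^t$. Since $\sum_tf_k^t\le1$, we get $b_k\in\mathcal B_k$. Summing $Vc_t^2\le\sum_k\lambda_kf_k^t$ proves (i).

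For (ii), fix a round $t$ of the window. No client of $S$ finishes in this round, so $f_k^t=\phi_k^t(c_t)<n_k$ for $k\in S$. We claim that for every $c\ge0$,

$$\sum_{k\in S}\lambda_k\phi_k^t(c)\le Vc^2+\sum_{k\in S}\lambda_kf_k^t.\tag{4}$$

For $c\le c_t$, this follows from monotonicity of $\phi_k^t$. For $c>c_t$, choose $c'\in(c_t,c]$ so close to $c_t$ that $\phi_k^t(c')<n_k$ for all $k\in S$. Maximality of $c_t$ gives $\sum_{k\in S}\lambda_k\phi_k^t(c')<Vc'^2$. Since $\phi_k^t(c)/c^2$ is nonincreasing, the same inequality holds at $c$. This proves (4).

Let $(c^*,b^*)$ witness feasibility, and put $\omega_k=\langle c^*,b_k^*\rangle/p_k\in[0,1]$. For $x\ge0$ and $0\le b\le a$,

$$\min\{xa,rx^2\}\ge xb-\frac{b^2}{4r}.$$

Consequently $\sum_t\phi_k^t(\frac94c_t^*)\ge\frac94\omega_k-\frac14$. Summing (4) over the window with $c=\frac94c_t^*$ yields

$$\sum_{k\in S}\lambda_k\Big(1-\tfrac94(1-\omega_k)\Big)\le\tfrac{81}{16}V\kappa^2.$$

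Finally, $\sum_k\lambda_k(1-\omega_k)\le\tau\max_k\lambda_k/p_k$. ∎

## C. Proofs of the Main Characterization

### C.1. Achievability in Theorems 2.1 and 2.2

We show by induction that stage $i$ of Algorithm 1 ends no later than the $i$th feasible window. It starts no later than that window. If it runs through the whole window, Lemma B.1(ii) bounds the unfinished weight by $6\gamma^i+3\nu\le9\gamma^i$, so it ends.

Stage $i$ starts with unfinished weight at most $9\gamma^{i-1}$. By Lemma B.1(i), it contributes at most $9\nu^2/\gamma$ to $\|c\|^2$. Therefore

$$\mathbb E\|\hat{\mathbf g}-\bar{\mathbf g}\|^2\le\mathbb E\Big\|\sum_kp_kn_k\mathbf g_k\Big\|^2+\frac{9R\nu^2}\gamma,\qquad \sum_kp_kn_k\le9\gamma^R.$$

For arbitrary updates, the first term is at most $81\gamma^{2R}$. For $\nu$-weakly correlated updates, the cross-cluster terms vanish, so it is at most $9\nu\gamma^R$. Substituting the respective values of $\gamma$ gives both bounds. ∎

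### C.2. Converse in Theorem 2.1

Draw the trajectory as in Section 4.1. Write $S=S_R$ and $m=\delta^RK$. Independently, draw $\mathbf v$ uniformly from $\{\pm d^{-1/2}\}^d$. Give $\mathbf v$ to the clients in $S$ and $0$ to the others.

We may rescale so that $\sigma=1$. We may also assume $\|\hat{\mathbf g}\|\le1$, since projection onto the unit ball cannot increase the error.

All asymptotic notation refers to $K\to\infty$ with $d,R,\nu$ fixed, and is uniform over protocols. In particular,

$$T=O(1),\qquad K^2\rho=O(1),\qquad K\rho=o(1).$$

**Step 1: Private randomness averages out.** Fix $U$, any sequence of active sets, and any input $\mathbf g$. Write $\mathbf s_k^t=h_k^t\mathbf x_k^t$, so that $\|\mathbf s_k^t\|^2\le\rho/2$. Let $\bar{\mathbf s}_k^t$ be the average of this encoder over the prior law of its private seed, with its other arguments held fixed. These averages define a causal scheme without private randomness.

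Let $\mathsf P$ be the joint law of the private seeds and $\mathbf y$ in the original protocol. Let $\mathsf Q$ be the law in which the averaged scheme generates $\mathbf y$ and the seeds are independent of it. Put $\mathbf n^t=\sum_k(\mathbf s_k^t-\bar{\mathbf s}_k^t)$. Under $\mathsf Q$, its summands are independent and centered given $\mathbf y$. Thus

$$\mathrm{KL}(\mathsf Q\|\mathsf P)=\tfrac12\sum_t\mathbb E_{\mathsf Q}\|\mathbf n^t\|^2\le TK\rho/4=o(1).$$

So $\mathsf P$ and $\mathsf Q$ are at total variation distance $o(1)$, and their mean-squared errors differ by $o(1)$. Since $\|\mathbf n^t\|^2\le2K^2\rho=O(1)$, we also have $\mathbb E_{\mathsf P}\|\mathbf n^t\|^2=o(1)$.

Total variation is too coarse to transfer a budget of size $\rho$, so we use a test statistic. Change client $k$'s input. Let $\boldsymbol\psi^t$ be the resulting change in $\mathbf s_k^t$ at the same history and seed, and let $\bar{\boldsymbol\psi}^t$ be its seed average. Both have squared norm at most $2\rho$. Define

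$$E=\mathbb E_{\mathsf Q}\sum_t\|\bar{\boldsymbol\psi}^t\|^2,\qquad W=\sum_t\langle\boldsymbol\psi^t,\mathbf z^t\rangle,\qquad \bar W=\sum_t\langle\bar{\boldsymbol\psi}^t,\mathbf z^t\rangle .$$

The likelihood ratio of the changed joint law with respect to $\mathsf P$ is

$$\ell=\exp\Big(W-\tfrac12\sum_t\|\boldsymbol\psi^t\|^2\Big).$$

Because $|W|\le\sqrt{2\rho}\sum_t\|\mathbf z^t\|$, Taylor's theorem gives $\|\ell-1-W\|_{L^2(\mathsf P)}=O(\rho)$.

The statistic

$$Z=\sum_t\Big\langle\bar{\boldsymbol\psi}^t,\ \mathbf y^t-\sum_l\bar{\mathbf s}_l^t\Big\rangle=\bar W+\sum_t\langle\bar{\boldsymbol\psi}^t,\mathbf n^t\rangle$$

is a function of $\mathbf y$ alone, and $\|Z-\bar W\|_{L^2(\mathsf P)}=o(\sqrt\rho)$. Orthogonality of martingale increments gives

$$\mathbb E_{\mathsf P}[W\bar W]=\mathbb E_{\mathsf P}\sum_t\langle\boldsymbol\psi^t,\bar{\boldsymbol\psi}^t\rangle,\qquad \mathbb E_{\mathsf P}\bar W^2=\mathbb E_{\mathsf P}\sum_t\|\bar{\boldsymbol\psi}^t\|^2 .$$

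Both sums are bounded by $2T\rho$ in absolute value and have $\mathsf Q$-mean $E$. Hence $\mathbb E_{\mathsf P}[(\ell-1)Z]$ and $\mathbb E_{\mathsf P}Z^2$ both equal $E+o(\rho)$.

Now $\mathbb E_{\mathsf P}[\ell\mid\mathbf y]$ is the likelihood ratio of the original protocol's transcripts. Fact 3 and the inequality $xy\le(x^2+y^2)/2$ give

$$E+o(\rho)=\mathbb E_{\mathsf P}\big[(\mathbb E_{\mathsf P}[\ell\mid\mathbf y]-1)Z\big]\le\tfrac12(e^{2\rho}-1)+\tfrac12E+o(\rho).$$

Therefore $E\le(2+o(1))\rho$.

From now on we analyze the averaged scheme. Put

$$\boldsymbol\varphi_k^t=\big(\bar{\mathbf s}_k^t(\mathbf v)-\bar{\mathbf s}_k^t(0)\big)/\sqrt2,$$

where the argument is client $k$'s input. This vector vanishes when $k$ is inactive. For every $U$, $\mathbf v$, sequence of active sets, and input in $\{0,\mathbf v\}^K$, we have shown that

$$\|\boldsymbol\varphi_k^t\|^2\le\rho,\qquad \mathbb E\sum_t\|\boldsymbol\varphi_k^t\|^2\le\rho':=(1+o(1))\rho.\tag{5}$$

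By Fact 1, the expectation in (5) is also the KL divergence caused by switching client $k$ between $0$ and $\mathbf v$.

**Step 2: Special rounds receive little budget.** Put $\Psi_t=\sum_{k\in S}\|\boldsymbol\varphi_k^t\|^2$, and let $t_i$ be the special round of window $i$. We claim that

$$\mathbb E\Psi_{t_i}\le\frac{m\rho'}{\delta D}+o(K\rho).\tag{6}$$

Condition on $U$, $\mathbf v$, and the draws that define windows $1,\dots,i-1$. Define a *reference run* as follows. Draw independent $\delta$-subsamples $A_1,\dots,A_D,S_i$ of $S_{i-1}$. Let $S$ be a $\delta^{R-i}$-subsample of $S_i$, and assign inputs according to $S$ as before. In window $i$, present all of $A_1,\dots,A_D$.

Let $\mathcal H_j$ consist of $A_1,\dots,A_{j-1}$ and all channel outputs before the $j$th round of this window. By causality, $(\mathcal H_j,S_i,S)$ has the same law in the reference run as in the actual run conditioned on $J_i=j$. Write $\boldsymbol\varphi_k(\mathcal H_j,X)$ for the value of $\boldsymbol\varphi_k$ in that round when the active set is $X$. Then

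$$\mathbb E[\Psi_{t_i}\mid J_i=j]=\mathbb E_{\rm ref}\sum_{k\in S}\|\boldsymbol\varphi_k(\mathcal H_j,S_i)\|^2.\tag{7}$$

The membership pairs $(\mathbf 1[k\in S_i],\mathbf 1[k\in S])$ are independent across clients and independent of $A_1,\dots,A_{j-1}$. They affect $\mathcal H_j$ only through the inputs. Fact 4 and (5) therefore give

$$I\big((S_i,S);\mathcal H_j\big)\le K\rho'=o(1).$$

The sum in (7) lies in $[0,K\rho]$. By Pinsker's inequality, replacing $(S_i,S)$ with a copy independent of $\mathcal H_j$ changes (7) by $o(K\rho)$. The copy of $S_i$ has the same joint law with $\mathcal H_j$ as $A_j$ does. Averaging over the further subsampling gives

$$\mathbb E[\Psi_{t_i}\mid J_i=j]\le\delta^{R-i}\,\mathbb E_{\rm ref}\sum_{k\in S_{i-1}}\|\boldsymbol\varphi_k(\mathcal H_j,A_j)\|^2+o(K\rho).$$

By (5), applied to the reference run, the expectations on the right sum over $j$ to at most $|S_{i-1}|\rho'$. Average over $j\in[D]$, remove the conditioning, and use $\mathbb E|S_{i-1}|=\delta^{i-1}K$. This proves (6).

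**Step 3: The transcript reveals little about $\mathbf v$.** Let $\mathcal T$ denote all the draws that define the trajectory, and let $X^t$ be the active set of round $t$. Compare the transcript with its law under the all-zero input. Facts 1 and 4, followed by Cauchy–Schwarz, give

$$I(\mathbf v;\mathbf y\mid U,\mathcal T)\le\mathbb E\sum_t\Big\|\sum_{k\in S}\boldsymbol\varphi_k^t\Big\|^2\le\mathbb E\sum_t|S\cap X^t|\,\Psi_t .$$

Only special rounds and decoys contribute, since the other active sets miss $S$.

Given $J_1,\dots,J_R$, the size $|S|$ is binomial with mean $m$. For each decoy, $|S\cap X^t|$ is binomial with mean $\delta m$. So, with probability $1-o(1)$, we have $|S|\le2m$ and every decoy intersection has size at most $2\delta m$. This event depends only on $\mathcal T$, and (5) gives $\mathbb E[\sum_t\Psi_t\mid\mathcal T]\le|S|\rho'$. There are three contributions:

- The complement of the event contributes at most $o(1)\cdot K^2\rho'=o(1)$.
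- On the event, the decoys contribute at most $4\delta m^2\rho'$.
- On the event, the special rounds contribute at most $2m\sum_i\mathbb E\Psi_{t_i}$. By (6) and $D\ge R/\delta^2$, this is at most $2\delta m^2\rho'+o(1)$.

Thus, for large $K$,

$$I(\mathbf v;\mathbf y\mid U,\mathcal T)\le6\delta^{2R+1}K^2\rho+o(1)=0.12\,d+o(1)\le d/8 .$$

**Step 4: From information to error.** Let $\mu_j$ be the posterior mean of the sign $\sqrt d\,v_j$ given $(\mathbf y,U,\mathcal T)$. Pinsker's inequality and the independence of the signs give

$$\sum_j\mathbb E\mu_j^2\le2I(\mathbf v;\mathbf y\mid U,\mathcal T)\le d/4.$$

The minimum mean-squared error for $\mathbf v$ is therefore at least $3/4$. Conditionally on $\mathcal T$, it is always at most $1$.

We have $\bar{\mathbf g}=(|S|/K)\mathbf v$, and $|S|/K\to\delta^R$ in probability. So the averaged scheme has mean-squared error at least $\frac34\delta^{2R}-o(1)$. By Step 1, the original protocol has mean-squared error at least $\delta^{2R}/2$ for large $K$. Some trajectory and input attain this average, and

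$$\delta^R/\sqrt2\ge\tfrac1{20}\,\nu^{2R/(2R+1)}.\qquad∎$$

## D. Lower Bounds at a Fixed Privacy Level

### D.1. A Round-by-Round Score Bound

We split the fingerprinting, or score, argument (Bun et al., 2014; Cai et al., 2023) into martingale increments.

Fix $s\in[0,1]^K$ and a partition of the clients into clusters. Each cluster $x$ draws $\boldsymbol\theta_x\in[-\frac12,\frac12]^d$. All coordinates of all these vectors are independent, with density $2\cos^2(\pi\theta)$. Given $\boldsymbol\theta$, all update coordinates are independent and lie in $\{\pm d^{-1/2}\}$, with $\mathbb E[\mathbf g_k\mid\boldsymbol\theta]=s_k\boldsymbol\theta_x/\sqrt d$ for $k\in x$.

**Lemma D.1.** *Fix a trajectory and a fresh-coin protocol with all $\rho_k\le1$. Let $\epsilon^2$ be its mean-squared error under this prior. There are vectors $\tilde b_k\in8\mathcal B_k$ with $\|\tilde b_k\|^2\le6.4\rho_k/d$ such that every union $S$ of $q$ clusters satisfies*

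$$\sum_{k\in S}p_ks_k\le\epsilon\Big(2\pi\sqrt q+\frac2{\sqrt3}\Big\|\sum_{k\in S}s_k\tilde b_k\Big\|\Big).$$

*If the protocol is causal, $\tilde b_k^t$ depends on the trajectory only through $h^{\le t}$.*

*Proof.* We may assume $\epsilon<\infty$. For $k\in x$, define

$$\xi_{kj}=\frac{g_{kj}-s_k\theta_{xj}/\sqrt d}{1-s_k^2\theta_{xj}^2}.$$

Given $\boldsymbol\theta$, the vector $\boldsymbol\xi_k$ is centered and has covariance at most $\frac4{3d}I$. Differentiating $\mathbf e(\boldsymbol\theta)=\mathbb E[\hat{\mathbf g}-\bar{\mathbf g}\mid\boldsymbol\theta]$ gives

$$\operatorname{div}_{\boldsymbol\theta_x}\mathbf e=\sqrt d\sum_{k\in x}s_k\big(\mathbb E[\langle\boldsymbol\xi_k,\hat{\mathbf g}\rangle\mid\boldsymbol\theta]-p_k\big).$$

Sum over the $q$ clusters and integrate by parts. The prior density vanishes at the boundary, and its coordinate scores are independent and centered with variance $4\pi^2$. Cauchy–Schwarz yields

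$$\sum_{k\in S}p_ks_k\le2\pi\sqrt q\,\epsilon+\sum_{k\in S}s_k\,\mathbb E\langle\boldsymbol\xi_k,\hat{\mathbf g}\rangle.\tag{8}$$

Let $\mathbf M^t=\mathbb E[\hat{\mathbf g}\mid\boldsymbol\theta,\mathbf g,U,\mathbf y^{\le t}]$ and $c_t=(\mathbb E\|\mathbf M^t-\mathbf M^{t-1}\|^2)^{1/2}$. Then $\|c\|^2=\mathbb E\|\hat{\mathbf g}-\mathbf M^0\|^2\le\epsilon^2$.

Draw a conditionally independent copy $\mathbf g_k'$ of $\mathbf g_k$ given $\boldsymbol\theta$, with corresponding vector $\boldsymbol\xi_k'$. Let $\ell_k^t$ be the likelihood ratio of $\mathbf y^{\le t}$, given $U$, for replacing $\mathbf g_k$ by $\mathbf g_k'$. Define

$$\tilde b_k^t=\big(\mathbb E(\ell_k^t-\ell_k^{t-1})^2/d\big)^{1/2}.$$

The last assertion of the lemma follows from this definition.

Given $(\boldsymbol\theta,\mathbf g,\mathbf g_k',U)$, both $\ell_k^t$ and $\mathbf M^t$ are square-integrable martingales. Moreover, $\boldsymbol\xi_k'$ is centered and independent of $(\mathbf M^t)_t$ given $\boldsymbol\theta$. A change of measure and Cauchy–Schwarz give

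$$\mathbb E\langle\boldsymbol\xi_k,\hat{\mathbf g}\rangle=\mathbb E\big[\ell_k^T\langle\boldsymbol\xi_k',\mathbf M^T\rangle\big]=\sum_t\mathbb E\big[(\ell_k^t-\ell_k^{t-1})\langle\boldsymbol\xi_k',\mathbf M^t-\mathbf M^{t-1}\rangle\big]\le\frac2{\sqrt3}\langle c,\tilde b_k\rangle .$$

Substituting in (8) proves the stated inequality.

It remains to bound $\tilde b_k$. Fact 3 gives $d\|\tilde b_k\|^2\le e^{2\rho_k}-1\le6.4\rho_k$, so $\|\tilde b_k\|^2\le12.8\,r_k$.

Write $a=a_k^t$. Given the past, the two laws of $\mathbf y^t$ are mixtures, over the same fresh coins, of Gaussians whose means differ by at most $2\sigma\sqrt d\,a$. Joint convexity of the $\chi^2$ divergence and $\mathbb E[(\ell_k^{t-1})^2]\le e^2$ give

$$d(\tilde b_k^t)^2\le e^2\big(e^{4da^2}-1\big).$$

If $4da^2\le1$, the right side is at most $51da^2$. Otherwise $d(\tilde b_k^t)^2\le6.4\le26da^2$. In both cases $\tilde b_k^t\le8a$. ∎

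### D.2. Converse in Theorem 2.2

Place a cluster of $n=\lfloor\sqrt{d/\rho}\rfloor$ clients at each point of $\mathbb F_q^{R+1}$. Use equal weights, the on/off gains of Section 4.1, and the prior above with $s_k=1$. These updates are $\nu$-weakly correlated.

Start with $S_0=\mathbb F_q^{R+1}$. Window $i$ first presents all affine hyperplanes of $S_{i-1}$ in a fixed order. It then draws one of them uniformly, calls it $S_i$, and presents $S_0\setminus S_i$. By (3) and $\sqrt{d/\rho}\le2n$, the trajectory is $(R,\nu)$-good. Its length is $O(q^{R+1})$. The final set $S=S_R$ is a line.

Consider a hyperplane $X^t$ presented in window $i$. Conditioning on $S_1,\dots,S_{i-1}$ fixes every $\tilde b_k^t$, and leaves $S$ uniform among the lines of $S_{i-1}$. For a point $x\in X^t$,

$$\mathbb E\big[|S\cap X^t|\ \big|\ x\in S\big]=1+(q-1)\frac{|X^t|-1}{|S_{i-1}|-1}\le2,$$

where sizes count points. The complement rounds miss $S$, and $\tilde b_k^t=0$ for inactive clients. Summing over the clients on $S$, Cauchy–Schwarz gives

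$$\mathbb E\Big\|\sum_{k\in S}\tilde b_k\Big\|^2\le2n\,\mathbb E\sum_{k\in S}\|\tilde b_k\|^2\le12.8\,qn^2\rho/d\le12.8\,q .$$

Choose a trajectory on which the squared norm is at most $12.8\,q$. The line has weight $q^{-R}$, so Lemma D.1 gives $q^{-R}\le10.5\sqrt q\,\epsilon$. Since $q^{-(R+1)}=\nu/4$, we conclude that $\epsilon\ge\nu^{(2R+1)/(2R+2)}/42$. ∎

### D.3. Proof of Proposition 2.3

For $u\ge0$, put $N_k(u)=\max_{b\in\mathcal B_k}\sum_t\sqrt{u_t}\,b^t$. This function is continuous. It is also concave, because each summand is jointly concave in $(u_t,(b^t)^2)$ and the constraints are convex in the variables $(b^t)^2$.

Any $b_k$ can be scaled down to avoid exceeding weight $p_k$. The least dropped weight at noise level $\kappa$ is therefore

$$\min_{\sum_tu_t\le\kappa^2}\ \max_{s\in[0,1]^K}\sum_ks_k\big(p_k-N_k(u)\big)=\max_{s\in[0,1]^K}\Big[\sum_kp_ks_k-\kappa\max_{b_k\in\mathcal B_k}\Big\|\sum_ks_kb_k\Big\|\Big],$$

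by the minimax theorem. Take $\kappa=10\epsilon\ge16\epsilon/\sqrt3$. For each $s$, Lemma D.1 with a single cluster bounds the bracket by $2\pi\epsilon\le10\epsilon$. ∎

## E. Proof of Theorem 2.4

Set

$$\beta_*=\min\left\{\frac1G\sqrt{\frac{L\Delta}N},\ \Big(\frac{L\Delta}{G^2\kappa N}\Big)^{2/3}\right\},\qquad M=\min\big\{\lceil1/\beta_*\rceil,\lceil N/2\rceil\big\}.$$

**Power and privacy.** The queue recursion keeps $1\le Q_k^j\le1/\beta$. Write $\mathbf t_k^j=\min\{1,j\beta\}\nabla F_k(\mathbf w^j)$. We have $\|\mathbf t_k^{j+1}-\mathbf t_k^j\|\le\beta G$. For $j<M$ this follows from the gradient bound, and for $j\ge M$ it follows from smoothness. In the identity

$$\mathbf e_k^{j+1}=(1-\beta)\big(\mathbf e_k^j-\omega_k^j\mathbf m_k^j\big)+\big[\mathbf t_k^{j+1}-(1-\beta)\mathbf t_k^j\big],$$

the bracket thus has norm at most $A$. Induction gives $\|\mathbf e_k^j\|\le AQ_k^j$, and so $\|\mathbf m_k^j\|\le2A$.

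Each instalment depends only on that client's data and the past transcript. The schedule is fixed once $h$ is fixed. Lemma B.1 and Fact 2 give the power constraint and a total privacy cost of at most $\rho_k$.

**Queues.** After a feasible window, Lemma B.1(ii) bounds the unfinished value by $B_j/4+3\tau/\beta$. By induction, step $j$ ends no later than window $j$.

For a client that finishes step $j$, we have $Q_k^{j+1}\le\max\{Q_k^j-1,1\}$, so $(Q_k^{j+1})^2\le(Q_k^j)^2-2Q_k^j+2$. For any other client, $(Q_k^{j+1})^2\le(Q_k^j)^2+2Q_k^j+1$. Hence

$$\sum_kp_k\big[(Q_k^{j+1})^2-(Q_k^j)^2\big]\le-2B_j+4\Big(\frac{B_j}4+\frac{3\tau}\beta\Big)+2 .$$

The queues start at their minimum value $1$, so telescoping gives $\sum_{j\le N}B_j\le N(2+12\tau/\beta)$.

Write $\operatorname{avg}$ for the average over $j=M,\dots,N$. There are at least $N/2$ such indices, so

$$\operatorname{avg}AB_j\le8\beta G+48\tau G.\tag{9}$$

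**Noise.** We have $\mathbf H^j=\sum_kp_k\mathbf u_k^j+\mathbf Z^j$, where $\mathbf Z^j$ is a geometrically discounted sum of independent centered Gaussians, one per step. By Lemma B.1(i), each of these has second moment at most $(2A)^2\cdot24\kappa^2$. Thus

$$\mathbb E\|\mathbf Z^j\|^2\le384\,\beta G^2\kappa^2.$$

Also $\mathbf t_k^j-\mathbf u_k^j=\mathbf e_k^j-\omega_k^j\mathbf m_k^j$ has norm at most $AQ_k^j$. For $j\ge M$, it follows that

$$\|\mathbf H^j-\nabla F(\mathbf w^j)\|\le AB_j+\|\mathbf Z^j\|.\tag{10}$$

**Descent.** For $j\ge M$, smoothness and (10) give

$$F(\mathbf w^{j+1})\le F(\mathbf w^j)-\frac{\beta G}L\Big(\|\mathbf H^j\|-AB_j-\|\mathbf Z^j\|-\frac{\beta G}2\Big).$$

Summing and using (9), the average score is at most

$$\frac{2L\Delta}{\beta GN}+17\beta G+96\tau G+\operatorname{avg}\|\mathbf Z^j\| .$$

Let $J$ be the returned index. By (10), $\|\nabla F(\mathbf w^J)\|$ is at most twice the average score plus $\|\mathbf Z^J\|$. At least half the indices are eligible, so $\mathbb E\|\mathbf Z^J\|^2\le2\operatorname{avg}\mathbb E\|\mathbf Z^j\|^2$. Therefore

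$$\big(\mathbb E\|\nabla F(\hat{\mathbf w})\|^2\big)^{1/2}\le C'\Big(\frac{L\Delta}{\beta GN}+\beta G+\tau G+\sqrt\beta\,G\kappa\Big)$$

for a universal constant $C'$.

If $\beta_*\le1$, then $\beta_*/2\le\beta\le\max\{\beta_*,2/N\}$, and substitution proves the theorem. If $\beta_*>1$, the theorem follows from $\|\nabla F\|\le G<\sqrt{L\Delta/N}$. ∎

## F. Limitations and Scope

Gains are public, feedback occurs between rounds, and clients have no pre-shared secrets. The algorithms take their targets as inputs.

The converses are worst-case statements about correlated blockage. They assert no loss under independent Rayleigh fading. The upper and lower bounds differ by a factor $O(\sqrt R)$, so they match in order for each fixed $R$.

The converse for all protocols uses budgets with $K\rho\ll1$. At a prescribed $\rho\le1$ with arbitrary updates, we place the exponent for fresh-coin protocols only between $2R/(2R+1)$ and $(2R+1)/(2R+2)$.

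Theorem 2.4 assumes exact local gradients, and we prove no matching lower bound for it.
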